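# The Neuron-wise Gibbs Sampler Mixes Rapidly at Near-linear Width in One-hidden-layer Networks with Bounded Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a one-hidden-layer network has no spurious valleys once the width $p$ reaches the number $N$ of samples. We prove a quantitative counterpart of this fact for Bayesian posteriors, and for the Markov chain that redraws one neuron at a time from its conditional law.

Suppose that neurons are independent under the prior and that each contributes a function of $L^2$ norm at most $a$. For the square loss at inverse temperature $\beta$, we show that if $\beta a^2\log(2p)\le 2^{-10}$, then entropy tensorizes over neurons with constant $2$, and the chain mixes from every start in $\tilde O(p)$ updates. The data distribution, the activation and the one-neuron prior are otherwise arbitrary. At a fixed noise level, this requires width $O(N\log N)$ in the standard scaling $a=p^{-1/2}$ and $O(\sqrt{N\log N})$ in the mean-field scaling $a=p^{-1}$. The cross-entropy loss costs one more logarithm. The condition is optimal up to the logarithm: for a suitable discrete prior and dataset, mixing is exponentially slow when $\beta a^2\ge 360$.

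Our bounds count one-neuron updates. They give polynomial running time when one neuron can be sampled efficiently, for instance for Lipschitz activations and uniform priors in fixed dimension.

## 1 Introduction

The loss of a neural network is a convex function of the network's output and a non-convex function of its parameters. Much of the theory of over-parametrisation asks at which width the first of these facts starts to prevail.

More precisely, consider a network with $p$ hidden neurons $\theta_i=(u_i,w_i)$, and its loss:
$$\Phi(x;\theta)=\sum_{i=1}^p u_i\,\sigma(\langle w_i,x\rangle),\qquad L(\theta)=\mathbb E\,\ell(\Phi(X;\theta),Y).\tag{1}$$
Venturi, Bandeira and Bruna (2019) gave a topological answer. If $p$ is at least the dimension of the space spanned by the neurons, and in particular if $p\ge N$ on a sample of size $N$, then $L$ has no spurious valleys. They observed that this excludes energy barriers but does not guarantee that a local algorithm converges. Indeed, a path out of a region may be too narrow for a random search to find.

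The width of such passages is measured by the Gibbs measure
$$\mu(d\theta)\ \propto\ e^{-\beta L(\theta)}\prod_{i=1}^p\nu(d\theta_i),\tag{2}$$
where $\nu$ is a prior on one neuron. For $\beta$ proportional to $N$, this is a Bayesian posterior. The analogue of a spurious valley is a *bottleneck*: a set of mass at most $1/2$ which a Markov chain for $\mu$ rarely leaves.

We study the chain that redraws one neuron at a time. For bounded neurons, we determine up to a logarithm the worst-case width at which its bottlenecks disappear. In the standard scaling this width is of order $N$, as for spurious valleys. Above it, sampling a whole network reduces to sampling a single neuron $\tilde O(p)$ times, however multimodal the single-neuron problem may be.

**Summary of contributions.** For neurons of $L^2$ norm at most $a$, we show the following.

- For the square loss, empirical or population, the chain mixes in $\tilde O(p)$ updates if $\beta a^2\log(2p)\le2^{-10}$. The same holds for cross-entropy posteriors, with one more logarithm in the condition. Both results come from a general theorem on sums of small independent vectors.
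- In the mean-field scaling, the condition allows widths of order $\sqrt{N\log N}$. For Lipschitz activations and uniform priors, the tempered posterior at this width also estimates teachers with $\ell^1$-bounded output weights, with squared error $\tilde O(n/\sqrt N)$ on the design points. Here $n$ is the input dimension.
- For $\beta a^2\ge360$, there are a discrete prior and a dataset on which the chain is exponentially slow. A second example shows that the Langevin diffusion can be slow up to width nearly $N^2$.

We also treat Gaussian output weights, which are unbounded. For scalar outputs, the square loss and bounded features, a clipped chain samples the posterior at width $\tilde O(N^{3/2})$. Width $\tilde O(nN)$ is also enough if the activation is Lipschitz and the hidden weights are uniform in a cube.

**Related works.** Descent paths and connected sub-level sets were studied by Livni et al. (2014), Freeman and Bruna (2017) and Venturi et al. (2019). Hron et al. (2022) showed that a reparametrised posterior approaches the prior as the width tends to infinity. Sampling guarantees at finite width were obtained by McDonald and Barron (2024) and Tiwary et al. (2026). For mean-field Langevin dynamics (Chizat, 2022; Nitanda et al., 2022), log-Sobolev inequalities that are uniform in the width are due to Chewi et al. (2024) and Wang (2024). Section 3 compares our results with these and with work on spin systems.

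Our proof uses several known tools. Duplicating a spin system is a classical way to prove correlation inequalities (Lebowitz, 1974). The Fourier representation of a repulsive interaction, and Gaussian domination for it, appear in Fröhlich and Park (1978). Related estimates for lattices are in Banaszczyk (1993). The step from variance bounds to entropy bounds is the method of spectral and entropic independence (Anari et al., 2020, 2022). To our knowledge, the new ingredient is the variance bound itself, and in particular the argument that controls the sign of the Fourier integrand (Lemma 12).

**Structure of the paper.** Section 2 defines the sampler and the inequality we prove. Section 3 contains the positive results and Section 4 the negative ones. Section 5 treats Gaussian output weights, and Section 6 lists open questions. Proofs are in the appendices.

### 1.1 Notation

We write $\psi_w(x)=\sigma(\langle w,x\rangle)$. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert norm. For functions of the data it is the $L^2$ norm under the data distribution.

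For $f\ge0$ we set $\mathrm{Ent}_\mu f=\mathbb E_\mu[f\log f]-\mathbb E_\mu f\,\log\mathbb E_\mu f$. The symbols $\mathbb E_i$, $\mathrm{Var}_i$ and $\mathrm{Ent}_i$ refer to the conditional law of $\theta_i$ given the other coordinates. We write $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$ and $\operatorname{osc}f=\sup f-\inf f$. The notation $\tilde O$ hides logarithmic factors. Throughout, $p\ge2$.

## 2 Preliminaries

### 2.1 Problem setup

The input $X$ takes values in $\mathbb R^n$, and the network (1) has outputs in $\mathbb R^m$. The activation $\sigma$ is measurable. The prior $\nu$ is a probability measure on a Borel set $\Theta_0\subseteq\mathbb R^m\times\mathbb R^n$. We consider two losses.

- The *square loss* is $L(\theta)=\mathbb E\|\Phi(X;\theta)-Y\|^2$, for any data distribution with $\|Y\|<\infty$. For the empirical distribution of $N$ points and $\beta=N/2$, the measure (2) is the posterior under unit Gaussian noise.
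- The *cross-entropy loss* on $N$ points with labels $y_j\in\{1,\dots,m\}$ is $L(\theta)=-\frac1N\sum_j\log P_{y_j}(\Phi(x_j;\theta))$, where $P_k(z)=e^{z_k}/\sum_le^{z_l}$. The posterior corresponds to $\beta=N$.

One step of the *neuron-wise Gibbs sampler* picks $i\in\{1,\dots,p\}$ uniformly and redraws $\theta_i$ from its conditional law under $\mu$ given the other neurons. We exclude bottlenecks through the following property.

**Definition 1.** A measure $\mu$ on a product of $p$ spaces *tensorizes with constant $C$* if, for every bounded measurable $f\ge0$,
$$\mathrm{Ent}_\mu f\le C\sum_{i=1}^p\mathbb E_\mu\,\mathrm{Ent}_i f .$$

Product measures tensorize with constant $1$. The consequences below are standard, and we prove them in Appendix E.

**Lemma 2.** *Suppose that the measure (2) tensorizes with constant $2$, and that $\Omega=1+\beta\operatorname{osc}_{\Theta_0^p}L$ is finite.*

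1. *If $0<\mu(A)\le1/2$, the sampler started from $\mu(\cdot\mid A)$ leaves $A$ in one step with probability at least $1/(4p)$.*
2. *For every starting point in $\Theta_0^p$ and every $\varepsilon\in(0,1)$, the law of the sampler after $t\ge5p\log(2p\Omega/\varepsilon)$ steps is within $\varepsilon$ of $\mu$ in total variation.*
3. *If all one-neuron conditional laws satisfy a log-Sobolev inequality with constant $C_1$, then $\mu$ satisfies one with constant $2C_1$.*

For a non-atomic prior, order $p\log p$ steps are needed just to update every neuron once.

### 2.2 Neuron size of a network

**Definition 3.** The prior has *neuron size at most $a$* if $\|u\,\psi_w\|\le a$ for all $(u,w)\in\Theta_0$.

If $|\psi_w|\le1$, the *standard scaling* $\|u_i\|\le p^{-1/2}$ gives $a=p^{-1/2}$, and the *mean-field scaling* $\|u_i\|\le p^{-1}$ gives $a=p^{-1}$. We have $\Omega\le1+\beta(pa+\|Y\|)^2$ for the square loss, and $\Omega\le1+N(\log m+2pa)$ for the cross-entropy posterior. So $\Omega$ contributes only a logarithmic factor in Lemma 2.

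Some applications use the following *regular setting*:

- $\|X\|_1\le1$;
- on $[-1,1]$, the activation is bounded by $1$ and is $\Lambda$-Lipschitz, with $\Lambda\ge1$;
- under the prior, $w$ is uniform on $[-1,1]^n$ and independent of $u$.

This covers ReLU, tanh and sigmoid activations. A constant input coordinate supplies a bias.

**The cost of one update.** If $\nu$ has $K$ atoms, an update takes $K$ evaluations of the loss.

In the regular setting, take an empirical loss with bounded labels, and let $u$ be uniform on a cube contained in $[-1,1]^m$. The conditional log-density of one neuron is then Lipschitz on a box of dimension $n+m$, with a constant polynomial in $\beta,p,m,\Lambda$. Cut the box into $(2+\beta pm\Lambda)^{O(n+m)}$ equal cells on which the log-density oscillates by at most $1$. Rejection sampling from the resulting piecewise constant envelope is exact, and accepts with probability at least $e^{-2}$.

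For fixed $n$ and $m$, our bounds therefore give polynomial expected running time, counted in real operations and evaluations of $\sigma$. We do not claim running time polynomial in $n$.

## 3 Small neurons and absence of bottlenecks

We first state the result in a general form, and then derive the two cases of interest.

**Theorem 4.** *For $i=1,\dots,p$, let $\nu_i$ be a probability measure on a standard Borel space $\Theta_i$. Let $\phi_i$ be a measurable map from $\Theta_i$ to a separable Hilbert space $\mathcal H$, with*
$$\|\phi_i(\theta_i)-\phi_i(\theta_i')\|^2\le\frac1{128\log(2p)}\qquad\text{for all }\theta_i,\theta_i'\in\Theta_i.\tag{3}$$
*Put $S=\sum_i\phi_i(\theta_i)$ and $\mu(d\theta)\propto e^{-F(S)}\prod_i\nu_i(d\theta_i)$. Assume one of the following:*

*(a) $F(S)=\frac12\|S-y\|^2$ for some $y\in\mathcal H$;*

*(b) $\mathcal H=\mathbb R^d$ and $e^{-F(S)}=\int e^{-\frac12\|S-z\|^2-U(z)}\,dz$ for some convex $U\in C^2(\mathbb R^d)$.*

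*Then $\mu$ tensorizes with constant $1.1$.*

Condition (3) makes the interaction between any two coordinates small. The total interaction felt by one coordinate can still be of order $p/\log p$. Weak-dependence criteria such as Dobrushin's therefore do not apply, and the proof has to use the convexity of $F$.

**Sketch of the proof.** It is enough to show, for all choices of the priors, that
$$\mathrm{Var}_\mu\sum_if_i(\theta_i)\le\big(1+O(1/\log p)\big)\sum_i\mathrm{Var}_\mu f_i .$$
In case (a), take two independent samples from $\mu$ and reveal the unordered pair of values at each coordinate. The labels and the priors then drop out. What remains is a vector of signs $s_i$ with law proportional to $\exp(-\frac12\|\sum_is_iv_i\|^2)$, for short vectors $v_i$.

In Fourier space this law becomes a Gaussian integral with weight $\prod_i\cos\langle\xi,v_i\rangle$. Where all the cosines are positive, the interaction contributes minus a square to the variance, up to a small diagonal term. The difficulty is that the integral can be exponentially small, so a region of small Gaussian measure, where some cosines are negative, might dominate it.

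To exclude this, we give each cosine a phase and choose the phases that maximize the absolute integral. Maximality forces the mass to concentrate where all $\langle\xi,v_i\rangle$ are small. There the integrand is log-concave, which shows that zero phases are almost optimal. Case (b) then follows from the Brascamp–Lieb inequality.

**Corollary 5 (Square loss).** *For the square loss and any prior of neuron size at most $a$, the measure (2) tensorizes with constant $2$ if*
$$\beta a^2\log(2p)\le2^{-10}.$$

For a posterior with unit noise in the standard scaling, the condition reads $p\ge512\,N\log(2p)$. It involves no separation of the inputs, no kernel eigenvalue and no regularity of the activation.

**Corollary 6 (Cross-entropy loss).** *For the cross-entropy loss on $N$ points with $m$ classes, and any prior of neuron size at most $a$, the posterior tensorizes with constant $2$ if*
$$Na^2\log(2p)\log(24Nm)\le2^{-17}.$$

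In both cases Lemma 2 gives mixing in $\tilde O(p)$ updates from every start.

**Comparison with existing results.** Tiwary et al. (2026) prove a Euclidean log-Sobolev inequality for two-layer posteriors, by a curvature estimate that needs $p$ of order at least $N^2$. In the mean-field scaling, McDonald and Barron (2024) reduce sampling to log-concave sampling when $pn$ is at least of order $\beta^2$. Corollary 5 needs $p$ of order $N\log N$ in the standard scaling and $\sqrt{\beta\log\beta}$ in the mean-field scaling. Those two works have the advantage that their algorithms do not solve a non-convex problem in dimension $n$.

Chewi et al. (2024) and Wang (2024) also exploit convexity of the loss. They assume smoothness and a one-particle functional inequality, whose general bound for networks is exponential in $\beta/p$. Theorem 4 assumes neither, and allows $\beta/p$ to be of order $p/\log p$ in the mean-field scaling.

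Theorem 4 also applies to Ising models with weights $\exp(-\frac12s^\top Js+\langle h,s\rangle)$. It gives rapid mixing of Glauber dynamics whenever $J\succeq0$ and $\max_iJ_{ii}\le1/(512\log(2p))$, whatever the field, the rank and the norm of $J$. The spectral condition of Eldan et al. (2022) bounds the diameter of the whole spectrum. Koehler et al. (2022), Anari et al. (2024) and Mikulincer and Sohn (2025) treat models with a bounded number of outlying eigenvalues. Kondratiev et al. (2013) obtain a spectral gap for gases under a different positivity assumption, that $1-e^{-\varphi}$ is positive definite for the pair potential $\varphi$.

### 3.1 Widths below the sample size

McDonald and Barron (2024) note that the parameter ranges of their sampling and risk guarantees are incompatible. For the neuron-wise sampler the two hold together.

**Corollary 7 (Mean-field scaling).** *In the regular setting with $m=1$, let $f^*=\sum_kc_k\psi_{\bar w_k}$ be a network of any finite width, with $\sum_k|c_k|\le1$ and $\bar w_k\in[-1,1]^n$. Observe $f^*$ at $N\ge2$ fixed points with independent standard Gaussian noise. Take the empirical square loss, $\beta=N/4$, $p=\lceil32\sqrt{N\log(2N)}\,\rceil$ and $u_i$ uniform on $[-1/p,1/p]$.*

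*Then $\mu$ tensorizes with constant $2$ for every value of the noise, and $\hat f=\mathbb E_\mu\Phi$ satisfies*
$$\mathbb E\,\frac1N\sum_{j=1}^N\big(\hat f(x_j)-f^*(x_j)\big)^2=O\Big(n\log(2\Lambda N)\sqrt{\tfrac{\log(2N)}N}\Big).$$

Next, let $\dim^*(\sigma,X)$ be the upper intrinsic dimension of Venturi et al. (2019), that is, the dimension of the span of the $\psi_w$ in $L^2$. It can replace the sample size if the network also has some frozen neurons with Gaussian output weights.

**Corollary 8 (Finite intrinsic dimension).** *Consider the square loss with $m=1$ and $\Theta_0=[-p^{-1/2},p^{-1/2}]\times\mathcal W$. Assume that $\{\psi_w:w\in\mathcal W\}$ is compact in $L^2$ and that*
$$p\ge512\,\dim^*(\sigma,X)\log(2p).$$
*There are finitely many $\bar w_j\in\mathcal W$ and weights $\lambda_j>0$ summing to $1$ with the following property. Add $\sum_jc_j\psi_{\bar w_j}$ to the network, with independent priors $c_j\sim\mathcal N(0,\lambda_j)$. Then, for every $\beta>0$ and every square-integrable $Y$, the marginal Gibbs measure of $\theta_1,\dots,\theta_p$ tensorizes with constant $2$.*

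## 4 Large neurons and presence of bottlenecks

Over the class of priors in Corollary 5, the condition on $\beta a^2$ is optimal up to the factor $\log p$.

**Theorem 9.** *Let $\sigma(z)=z$ on $[-1,1]$. Let $p$ be even, let $N\ge3p$ be a power of two, and let $\beta a^2\ge360$. There are a finitely supported prior of neuron size at most $a$ and a dataset of $N$ points, on which the network can attain zero square loss, such that the following holds.*

*For every $t\le\frac14e^{\beta a^2p/210}$, there is a starting point from which the law of the sampler after $t$ steps is at total variation distance at least $1/4$ from $\mu$.*

For posteriors with unit noise in the standard scaling, mixing can thus take $\frac14e^{N/420}$ steps when $p\le N/720$. It always takes $\tilde O(p)$ steps when $p\ge512N\log(2p)$.

The next example shows that Corollary 5 has no analogue for the Langevin diffusion.

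**Proposition 10.** *There is a square-loss problem in the regular setting, with $n=m=1$, $\Lambda=4$ and output weights fixed at $p^{-1/2}$, for which the Euclidean Poincaré constant of $\mu$ is at least $e^{2\beta/\sqrt p}/16$.*

With $\beta=N/2$, the relaxation time of the diffusion is therefore superpolynomial for $p\le N^{2-\gamma}$, for any fixed $\gamma>0$. Once Corollary 5 applies, Lemma 2 shows that such slowness can only come from the conditional laws of single neurons.

## 5 Gaussian output weights

A Gaussian prior on the output weights has infinite neuron size, and the posterior can push some weights far into its tails. We bound how far, and then clip.

**Theorem 11.** *Consider the square loss with $m=1$, $\|Y\|\le1$ and $\beta\ge1$. Under the prior, let $u\sim\mathcal N(0,1/p)$ be independent of $w$, and let $w$ lie in a set $\mathcal W$ on which $\|\psi_w\|\le1$. Put $H=2\beta^2/p$. In the regular setting, one may instead take $H=n\log(8\Lambda\sqrt p)$. For $\varepsilon\in(0,1)$, let*
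$$B^2=3600+4H+4\log(12p/\varepsilon),\qquad\text{and assume}\qquad p\ge2^{15}\beta B^2\log(2p).$$
*Run the sampler with every update restricted to $|u_i|\le5B/\sqrt p$, from any point satisfying these constraints. After $t\ge5p\log(4p^3/\varepsilon)$ steps, its law is within $\varepsilon$ in total variation of the unrestricted measure $\mu$.*

For $\beta=N/2$, the two choices of $H$ give widths $\tilde O(N^{3/2})$ and $\tilde O(nN)$. The first covers tanh networks with Gaussian priors on both layers, in any dimension.

**Sketch of the proof.** An output weight is likely to be large only if some feature correlates strongly with the residual. The first choice of $H$ bounds this correlation by the Cauchy–Schwarz inequality. For the second, observe that a strongly correlated feature would attract every neuron and give it a large weight. The prior, however, forces half of the weights to be small.

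## 6 Future directions

We do not know whether the logarithm in (3) is needed for polynomial mixing. It enters through a union bound in Lemma 12, and removing it would match Theorem 9 up to a constant. We also do not know whether Theorem 4 extends to every convex $F$ with Hessian at most the identity.

The prior in Theorem 9 is built for the purpose. For specific continuous priors, smaller widths may suffice. In particular, it is open whether the intrinsic dimension controls mixing without the frozen neurons of Corollary 8.

Finally, our argument uses that the network is a sum of its neurons. Deep networks will require a different idea.

## Appendix A. Proof of Theorem 4

**Notations.** In this appendix we set
$$\delta^2=\frac1{128\log(2p)},\qquad\eta=5\delta^2,\qquad\zeta=(2p)^{-5},\qquad\epsilon_p=(2p)^{-15}.$$

### A.1 Random signs

Let $v_1,\dots,v_p$ be vectors of norm at most $\delta$ in a finite-dimensional Euclidean space, and let $\xi$ be a standard Gaussian vector in that space. Put
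$$\xi_i=\langle\xi,v_i\rangle,\qquad Q_h=\prod_{i=1}^p|\cos(\xi_i+h_i)|\quad(h\in\mathbb R^p),\qquad\mathcal G=\{\max_i|\xi_i|\le\tfrac12\}.$$
The function $h\mapsto\mathbb EQ_h$ is continuous and $\pi$-periodic in each coordinate. It therefore attains its maximum $Z^*>0$ at some $h^*\in[-\pi/2,\pi/2]^p$.

**Lemma 12.** *For all $h\in\mathbb R^p$ and all vectors $t$,*
$$\mathbb E[e^{\langle t,\xi\rangle}Q_h]\le e^{\|t\|^2/2}Z^*,\tag{4}$$
$$\mathbb E[Q_h;\mathcal G^c]\le\epsilon_pZ^*.\tag{5}$$
*Moreover,*
$$\mathbb E\prod_i\cos\xi_i\ge(1-3\epsilon_p)Z^*.\tag{6}$$

*Proof.* Translating $\xi$ by $t$ shows that the left side of (4) equals $e^{\|t\|^2/2}\,\mathbb EQ_{h'}$, where $h_i'=h_i+\langle t,v_i\rangle$. This proves (4).

Taking $t=\pm v_i/(2\delta^2)$ and using Markov's inequality gives
$$\mathbb E[Q_h;\pm\xi_i>\tfrac12]\le e^{-1/(8\delta^2)}Z^*=(2p)^{-16}Z^*.$$
Summing these $2p$ bounds proves (5). In particular, $\mathbb E[Q_{h^*};\mathcal G]\ge(1-\epsilon_p)Z^*$.

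We claim that $|h_i^*|\le\frac\pi2-\frac12$ for every $i$. Suppose that this fails for some $i$. On $\mathcal G$ we then have $|\cos(\xi_i+h_i^*)|\le\sin1$, while $\cos\xi_i\ge\cos\frac12$. Replacing $h_i^*$ by $0$ gives phases $h$ with
$$\mathbb EQ_h\ge\frac{\cos(1/2)}{\sin1}\,(1-\epsilon_p)Z^*>1.04\,(1-\epsilon_p)Z^*>Z^*,$$
which is a contradiction.

Let $\chi(x)=\cos x$ for $|x|\le\pi/2$, and $\chi(x)=0$ otherwise. This function is even and log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Gamma(h)=\mathbb E\prod_i\chi(\xi_i+h_i)$ is log-concave. It is also even, so it is maximal at $0$.

By the claim, $Q_{h^*}=\prod_i\chi(\xi_i+h_i^*)$ on $\mathcal G$. Hence
$$(1-\epsilon_p)Z^*\le\Gamma(h^*)\le\Gamma(0)\le\mathbb EQ_0 .$$
Finally, $\prod_i\cos\xi_i=Q_0$ on $\mathcal G$, so $\mathbb E\prod_i\cos\xi_i\ge\mathbb EQ_0-2\,\mathbb E[Q_0;\mathcal G^c]$. Together with (5), this proves (6). ∎

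**Lemma 13.** *For $s\in\{\pm1\}^p$, put $\Delta(s)=\sum_is_iv_i$. Let $\mathbb E_v$ denote expectation under the law proportional to $e^{-\|\Delta(s)\|^2/2}$. For every $c\in\mathbb R^p$ and every vector $b$,*
$$\mathbb E_v\Big(\sum_ic_is_i+\langle b,\Delta(s)\rangle\Big)^2\le(1+\eta)\|c\|^2+(1+\zeta)\|b\|^2 .$$

*Proof.* Write $\mathrm i=\sqrt{-1}$ and $\xi_b=\langle\xi,b\rangle$. For real $t$,
$$e^{-\|\Delta\|^2/2+t\langle b,\Delta\rangle}=e^{t^2\|b\|^2/2}\,\mathbb E\,e^{\mathrm i\langle\xi,\Delta-tb\rangle}.$$
Multiply by $e^{t\sum_ic_is_i}$ and average over uniform signs. The right side becomes $e^{t^2\|b\|^2/2}\,\mathbb ER(t)$, where
$$R(t)=e^{-\mathrm it\xi_b}\prod_i\big(\cosh(tc_i)\cos\xi_i+\mathrm i\sinh(tc_i)\sin\xi_i\big).$$
Differentiating twice at $t=0$, we find that the quantity to be bounded equals
$$\|b\|^2+\frac{\mathbb ER''(0)}{\mathbb E\prod_i\cos\xi_i}.\tag{7}$$
Here
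$$R''(0)=(\|c\|^2-\xi_b^2)\prod_l\cos\xi_l+2\xi_b\sum_ic_i\sin\xi_i\prod_{l\ne i}\cos\xi_l-\sum_{i\ne j}c_ic_j\sin\xi_i\sin\xi_j\prod_{l\ne i,j}\cos\xi_l .\tag{8}$$

*On $\mathcal G$.* All cosines are positive there, and $\tan^2x\le1.2x^2$ for $|x|\le\frac12$. Thus
$$R''(0)=Q_0\Big[\sum_ic_i^2(1+\tan^2\xi_i)-\Big(\sum_ic_i\tan\xi_i-\xi_b\Big)^2\Big]\le Q_0\sum_ic_i^2(1+1.2\,\xi_i^2).$$
Applying $x^2\le2\cosh x$ to $x=\xi_i/\delta$ and using (4), we get $\mathbb E[\xi_i^2Q_0]\le2\sqrt e\,\delta^2Z^*$. Therefore
$$\mathbb E[R''(0);\mathcal G]\le(1+4\delta^2)\|c\|^2Z^*.$$

*On $\mathcal G^c$.* A sine is a cosine with a phase, so each trigonometric product in (8) has absolute value $Q_h$ for some $h$. From $x^4\le24\cosh x$ and (4), we get $\mathbb E[\xi_b^4Q_h]\le24\sqrt e\,\|b\|^4Z^*$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E[\xi_b^2Q_h;\mathcal G^c]\le7\sqrt{\epsilon_p}\,\|b\|^2Z^*.$$
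The middle term of (8) vanishes if $c=0$. Otherwise we bound it using $2|\xi_b|\le\|c\|_1+\xi_b^2/\|c\|_1$. Adding the three terms gives
$$\mathbb E[|R''(0)|;\mathcal G^c]\le\big(2\epsilon_p\|c\|_1^2+14\sqrt{\epsilon_p}\,\|b\|^2\big)Z^*.$$

By (6) and $\|c\|_1^2\le p\|c\|^2$, the quantity (7) is at most
$$\|b\|^2+\frac{(1+4\delta^2+2p\epsilon_p)\|c\|^2+14\sqrt{\epsilon_p}\,\|b\|^2}{1-3\epsilon_p}.$$
For $p\ge2$ we have $6p\epsilon_p\le\delta^2$ and $15\sqrt{\epsilon_p}\le\zeta$, and the result follows. ∎

### A.2 Variance of sums

**Lemma 14.** *Assume (3). Let $\kappa\in[1,2]$, $z\in\mathcal H$ and $\mu\propto e^{-\frac\kappa2\|S\|^2+\langle z,S\rangle}\prod_i\nu_i$. For all bounded measurable $f_i:\Theta_i\to\mathbb R$ and all $b\in\mathcal H$,*
$$\mathrm{Var}_\mu\Big(\sum_if_i+\langle b,S\rangle\Big)\le(1+\eta)\sum_i\mathrm{Var}_\mu f_i+\frac{1+\zeta}\kappa\|b\|^2 .$$

*Proof.* Let $\theta,\theta'$ be independent with law $\mu$, and let $S,S'$ be the corresponding sums. Put
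$$v_i=\sqrt{\kappa/2}\,\big(\phi_i(\theta_i)-\phi_i(\theta_i')\big),\qquad c_i=\big(f_i(\theta_i)-f_i(\theta_i')\big)/\sqrt2 .$$
Then $\|v_i\|\le\delta$ and $\mathbb E\|c\|^2=\sum_i\mathrm{Var}_\mu f_i$. The variance in the statement equals
$$\mathbb E\Big(\sum_ic_i+\big\langle b/\sqrt\kappa,\textstyle\sum_iv_i\big\rangle\Big)^2 .$$

Let $s\in\{\pm1\}^p$ act on $(\theta,\theta')$ by exchanging $\theta_i$ and $\theta_i'$ whenever $s_i=-1$. This action preserves the product of the priors and the sum $S+S'$. It replaces $(c_i,v_i)$ by $(s_ic_i,s_iv_i)$. With respect to the priors, the density of $(\theta,\theta')$ is proportional to
$$\exp\Big(-\frac\kappa4\|S+S'\|^2+\langle z,S+S'\rangle\Big)\exp\Big(-\frac12\Big\|\sum_iv_i\Big\|^2\Big).$$
The first factor is constant on orbits. Conditioning on the orbit therefore shows that the variance equals
$$\mathbb E\,\mathbb E_v\Big(\sum_ic_is_i+\langle b/\sqrt\kappa,\Delta(s)\rangle\Big)^2 .$$
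Apply Lemma 13 in the span of $b,v_1,\dots,v_p$. ∎

### A.3 From variance to entropy

The next lemma is the entropic independence argument of Anari et al. (2022), written for general spaces.

**Lemma 15.** *Fix a bounded measurable function $E$ on $\prod_i\Theta_i$. Let $\mathcal M$ be the family of measures proportional to $e^{-E}\prod_i\nu_i$, where the $\nu_i$ range over all probability measures. Suppose that*
$$\mathrm{Var}_\mu\Big(\sum_if_i(\theta_i)\Big)\le(1+\eta)\sum_i\mathrm{Var}_\mu f_i\tag{9}$$
*for all $\mu\in\mathcal M$ and all bounded measurable $f_i$. Then every $\mu\in\mathcal M$ tensorizes with constant $e^{0.05}$.*

*Proof.* By approximation, it suffices to consider functions $f$ bounded away from $0$ and $\infty$.

*Step 1.* We show that every $\mu\in\mathcal M$ satisfies
$$\sum_i\mathrm{Ent}_\mu\,\mathbb E_\mu[f\mid\theta_i]\le(1+\eta)\,\mathrm{Ent}_\mu f.\tag{10}$$
Normalize so that $\mathbb E_\mu f=1$. Put $g_i=\mathbb E_\mu[f\mid\theta_i]$ and $\alpha=1/(1+\eta)$. For $t\in[0,1]$, define
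$$\Psi(t)=\log\mathbb E_\mu\prod_i\big(1+t(g_i-1)\big)^\alpha,\qquad k_i=\frac{g_i-1}{1+t(g_i-1)}.$$
Reweighting $\mu$ by the product in $\Psi$ only changes the priors, so it gives a measure $\mu_t\in\mathcal M$. By (9),
$$\Psi''(t)=\alpha^2\,\mathrm{Var}_{\mu_t}\Big(\sum_ik_i\Big)-\alpha\sum_i\mathbb E_{\mu_t}k_i^2\le0 .$$
Since $\Psi(0)=\Psi'(0)=0$, we get $\Psi(1)\le0$. The variational formula for entropy now gives
$$\mathrm{Ent}_\mu f\ge\alpha\sum_i\mathbb E_\mu[f\log g_i]-\Psi(1)\ge\alpha\sum_i\mathrm{Ent}_\mu g_i,$$
which is (10).

*Step 2.* Let $C_k$ be the best tensorization constant over members of $\mathcal M$ whose priors are point masses outside some set $I$ of $k$ indices. Then $C_1\le1$. Conditioning such a measure on $\theta_j$, for $j\in I$, gives one with $k-1$ free indices.

For each $j\in I$, the chain rule reads
$$\mathrm{Ent}_\mu f=\mathrm{Ent}_\mu\,\mathbb E_\mu[f\mid\theta_j]+\mathbb E_\mu\,\mathrm{Ent}_{\mu(\cdot\mid\theta_j)}f .$$
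Summing over $j\in I$ and using (10), we obtain
$$k\,\mathrm{Ent}_\mu f\le(1+\eta)\,\mathrm{Ent}_\mu f+(k-1)C_{k-1}\sum_{i\in I}\mathbb E_\mu\mathrm{Ent}_if .$$
Hence $C_k\le C_{k-1}(1-\frac\eta{k-1})^{-1}$. Since $\sum_{k<p}1/k\le\log(2p)$, $\eta\log(2p)=5/128$ and $\eta<0.03$, we conclude that
$$\log C_p\le\frac{\eta}{1-\eta}\log(2p)\le0.05.\qquad∎$$

*Proof of Theorem 4.* In case (a), Lemma 14 with $\kappa=1$, $z=y$ and $b=0$ gives (9) for all priors. Lemma 15 concludes.

Consider case (b). This class of functions $F$ is invariant under translations, so we may assume that $\|\phi_i\|\le\delta$, and hence $\|S\|\le p\delta$. Put $\kappa=1+2\zeta$. For arbitrary priors, let
$$\tilde\mu\propto e^{-F(S)-\zeta\|S\|^2}\prod_i\nu_i .$$
This is the $\theta$-marginal of the joint law proportional to
$$\exp\Big(-\frac\kappa2\|S\|^2+\langle z,S\rangle-\frac12\|z\|^2-U(z)\Big)\,dz\prod_i\nu_i(d\theta_i).$$
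Given $z$, the law $\mu_z$ of $\theta$ is as in Lemma 14. Let $\Sigma_z$ be the covariance of $S$ under $\mu_z$. Lemma 14 with $f_i=0$ gives $\Sigma_z\preceq\frac{1+\zeta}{1+2\zeta}I$. The marginal density $e^{-V}$ of $z$ therefore satisfies
$$\nabla^2V=\nabla^2U+I-\Sigma_z\succeq I-\Sigma_z\succ0 .$$

Let $f=\sum_if_i$ and $g(z)=\mathbb E_{\mu_z}f$, so that $\nabla g=\mathrm{Cov}_{\mu_z}(f,S)$. Apply Lemma 14 with $b=(I-\Sigma_z)^{-1}\nabla g$. Expanding the variance and using $1+\zeta\le\kappa$, we get
$$\mathrm{Var}_{\mu_z}f+\langle\nabla g,(I-\Sigma_z)^{-1}\nabla g\rangle\le(1+\eta)\sum_i\mathrm{Var}_{\mu_z}f_i .\tag{11}$$

The inequality of Brascamp and Lieb (1976) states that
$$\mathrm{Var}\,g\le\mathbb E\langle\nabla g,(\nabla^2V)^{-1}\nabla g\rangle$$
under any probability density $e^{-V}$ with $V\in C^2$ and $\nabla^2V\succ0$. Averaging (11) over $z$ therefore gives
$$\mathrm{Var}_{\tilde\mu}f=\mathbb E\,\mathrm{Var}_{\mu_z}f+\mathrm{Var}\,g\le(1+\eta)\sum_i\mathbb E\,\mathrm{Var}_{\mu_z}f_i\le(1+\eta)\sum_i\mathrm{Var}_{\tilde\mu}f_i .$$
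By Lemma 15, $\tilde\mu$ tensorizes with constant $e^{0.05}$. The function $\log(d\mu/d\tilde\mu)$ has oscillation at most $\zeta p^2\delta^2\le0.01$. By Lemma 17, $\mu$ tensorizes with constant $e^{0.06}<1.1$. ∎

## Appendix B. Proofs of the corollaries of Section 3

*Proof of Corollary 5.* Let $\mathcal H$ be the space of square-integrable $\mathbb R^m$-valued functions of $(X,Y)$. Take $\phi_i(u,w)=\sqrt{2\beta}\,u\psi_w$ and $y=\sqrt{2\beta}\,Y$. Then $\beta L=\frac12\|S-y\|^2$, and the left side of (3) is at most $8\beta a^2$. Apply Theorem 4(a). ∎

For the cross-entropy loss, we show that the softmax is very close to a Gaussian smoothing of a log-concave function.

**Lemma 16.** *Let $0<\tau\le1/16$, let $y\in\{1,\dots,m\}$, and let $\xi$ be standard Gaussian in $\mathbb R^m$. There is a smooth, positive, log-concave function $q_y$ such that, for all $z\in\mathbb R^m$,*
$$|\mathbb E\,q_y(z+\tau\xi)-P_y(z)|\le3m\,e^{-1/(256\tau^2)}P_y(z).$$

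*Proof.**Construction.* For $t\in\mathbb R^m$ with $\|t\|_\infty\le1/8$, we have
$$P_y(z+\mathrm it)=P_y(z)\,\frac{e^{\mathrm it_y}}{D_t(z)},\qquad D_t(z)=\sum_kP_k(z)e^{\mathrm it_k}.$$
Here $|D_t-1|\le1/8$, and so $|e^{\mathrm it_y}/D_t-1|\le2/7$.

Let $t$ be an independent copy of $\tau\xi$, and let $\mathcal T=\{\|t\|_\infty\le1/8\}$. Define
$$q_y(z)=\mathbb E[P_y(z+\mathrm it);\mathcal T]=P_y(z)h(z),\qquad h(z)=\mathbb E[e^{\mathrm it_y}/D_t(z);\mathcal T].$$
The function $h$ is real by symmetry, and $h\ge\frac57\mathbb P(\mathcal T)$.

*Log-concavity.* Differentiate along a direction $d$. Put $\bar d_k=d_k-\sum_lP_ld_l$ and $V=\sum_kP_k\bar d_k^2$. Then
$$P_k'=P_k\bar d_k,\qquad P_k''=P_k(\bar d_k^2-V),\qquad(\log P_y)''=-V.$$
Since $\sum_kP_k'=\sum_kP_k''=0$ and $|e^{\mathrm it_k}-1|\le1/8$, we get $|D_t'|\le\sqrt V/8$ and $|D_t''|\le V/4$. Consequently
$$|(1/D_t)''|\le\frac{V/4}{(7/8)^2}+\frac{2V/64}{(7/8)^3}<0.4\,V.$$
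Thus $(\log h)''\le h''/h\le0.56\,V$, and $(\log q_y)''\le0$.

*Approximation.* Put $\omega=\tau\xi+\mathrm it$, so that $\mathbb Eq_y(z+\tau\xi)=\mathbb E[P_y(z+\omega);\mathcal T]$. The event $\mathcal D=\{\max_k|\omega_k|\le1/8\}$ is contained in $\mathcal T$, and $\mathbb P(\mathcal D^c)\le me^{-1/(128\tau^2)}$.

The coordinates of $\omega$ are independent and rotation invariant. The mean value property of holomorphic functions therefore gives
$$\mathbb E[P_y(z+\omega);\mathcal D]=P_y(z)\,\mathbb P(\mathcal D).$$
On $\mathcal T$ we have $|P_y(z+\omega)|\le\frac87P_y(z)e^{2\tau\|\xi\|_\infty}$. Also $\mathbb Ee^{4\tau\|\xi\|_\infty}\le2me^{8\tau^2}$. By the Cauchy–Schwarz inequality, the event $\mathcal T\setminus\mathcal D$ contributes at most $2me^{-1/(256\tau^2)}P_y(z)$. Adding $\mathbb P(\mathcal D^c)P_y(z)$ gives the bound. ∎

*Proof of Corollary 6.* Take $\tau^{-2}=256\log(24Nm)$, so that the relative error in Lemma 16 is at most $1/(8N)$. Let $\tilde\mu$ be obtained from $\mu$ by replacing each likelihood factor $P_{y_j}$ with $\mathbb Eq_{y_j}(\cdot+\tau\xi)$.

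Then $\tilde\mu$ has the form in Theorem 4(b), with
$$\phi_i(u,w)=\big(u\psi_w(x_j)/\tau\big)_{j\le N},\qquad U(z)=-\sum_j\log q_{y_j}(\tau z_j).$$
The left side of (3) is at most $4Na^2/\tau^2\le1/(128\log(2p))$. So $\tilde\mu$ tensorizes with constant $1.1$.

The oscillation of $\log(d\mu/d\tilde\mu)$ is at most $N\log\frac{8N+1}{8N-1}\le2/7$. Lemma 17 gives the constant $1.1\,e^{2/7}<2$. ∎

*Proof of Corollary 7.* Since $2p\le64N+2\le(2N)^4$, we have $N\log(2p)/(4p^2)\le2^{-10}$. Hence Corollary 5 applies with $a=1/p$.

For the risk we use the oracle inequality of Dalalyan and Tsybakov (2008). For a bounded family of predictors, standard Gaussian noise and $\beta=N/4$, it states that every probability measure $\rho$ on the parameters satisfies
$$\mathbb E\|\hat f-f^*\|^2\le\mathbb E_\rho\|\Phi-f^*\|^2+\frac4N\,\mathrm{KL}(\rho\,\|\,\nu^{\otimes p}),$$
where the norm is the empirical one.

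Write $f^*=\mathbb E[c\,\psi_w]$ for a finitely supported law of $(c,w)$ in $[-1,1]^{n+1}$. Spread each atom uniformly over a subcube of side $1/(\Lambda N)$ that contains it. This changes the mean function by at most $2/N$. The resulting law has density at most $(2\Lambda N)^{n+1}$ with respect to the uniform one.

Let $\rho$ draw the pairs $(pu_i,w_i)$ independently from this law. The right side of the oracle inequality is then at most
$$\frac4{N^2}+\frac1p+\frac{4p(n+1)\log(2\Lambda N)}N ,$$
which has the stated order. ∎

*Proof of Corollary 8.* Let $\mathcal H$ be the span of $\{\psi_w:w\in\mathcal W\}$. Its dimension $D$ is at most $\dim^*(\sigma,X)$, and we may assume $D\ge1$.

Apply the theorem of Kiefer and Wolfowitz (1960) to this compact spanning set. It gives finitely many points $\bar w_j$ and probability weights $\lambda_j$ such that $K=\sum_j\lambda_j\psi_{\bar w_j}\otimes\psi_{\bar w_j}$ is invertible on $\mathcal H$, and
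$$\langle\psi_w,K^{-1}\psi_w\rangle\le D\qquad\text{for all }w\in\mathcal W .$$

Let $\bar Y$ be the projection of $Y$ onto $\mathcal H$, and put $T=(K+(2\beta)^{-1}I)^{-1/2}$. Integrating out the Gaussian weights $c_j$ leaves a density proportional to $\exp(-\frac12\|T(\Phi-\bar Y)\|^2)$. Apply Theorem 4(a) with $\phi_i(u,w)=uT\psi_w$, for which the left side of (3) is at most $4D/p$. ∎

## Appendix C. Proofs of Section 4

*Proof of Theorem 9.* By Marcus et al. (2018), there is a $3$-regular bipartite multigraph with $p$ vertices on each side and second adjacency eigenvalue at most $2\sqrt2$. Index the $n=3p$ input coordinates by its edges.

Take as inputs the rows of an $N\times N$ Hadamard matrix, restricted to $3p$ columns. The coordinates $X_e$ are then orthonormal in $L^2$. Under the prior, set $u=a$, and let $w$ be one third of the incidence vector of a uniformly random vertex. Put $Y=\frac a3\sum_eX_e$.

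If $k_v$ neurons sit at the vertex $v$, then
$$L=\frac{a^2}9\sum_{\text{edges }vv'}(k_v+k_{v'}-1)^2 .$$
Let $M$ be the number of neurons on the left side. Placing one neuron at each vertex of either side gives zero loss. So each of the sets $\{M>p/2\}$ and $\{M<p/2\}$ has unnormalized Gibbs mass at least $p!/(2p)^p\ge(2e)^{-p}$.

Now suppose that $M=p/2$. Put $g_v=k_v$ on the left and $g_v=1-k_v$ on the right. This integer-valued function has mean $1/2$, so
$$L=\frac{a^2}9\sum_{vv'}(g_v-g_{v'})^2\ge\frac{a^2}9(3-2\sqrt2)\sum_v(g_v-\tfrac12)^2\ge\frac{a^2p}{105}.$$

Let $A$ be one of the two sets above with $\mu(A)\le1/2$. Since $\beta a^2\ge360$,
$$\frac{\mu(M=p/2)}{\mu(A)}\le(2e)^pe^{-\beta a^2p/105}\le e^{-\beta a^2p/210}.$$
Start the sampler from $\mu(\cdot\mid A)$. Its density with respect to $\mu$ never exceeds $1/\mu(A)$, and it can leave $A$ only through $\{M=p/2\}$. At a time $t\le\frac14e^{\beta a^2p/210}$, it is therefore in $A$ with probability at least $3/4$. The same holds for some deterministic starting point. ∎

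*Proof of Proposition 10.* Take $X=1$, $Y=-1$ and $\sigma(z)=\min\{1,(2-4|z|)_+\}$. Then $\sigma\ge0$, with $\sigma=1$ for $|z|\le1/4$ and $\sigma=0$ for $|z|\ge1/2$.

Whatever the other neurons are, moving $w_1$ from $\{|w_1|\ge1/2\}$ to $\{|w_1|\le1/4\}$ raises $L$ by at least $2/\sqrt p$. Hence $\mu(|w_1|\le1/4)\le\frac12e^{-2\beta/\sqrt p}$.

Let $f$ be the function $4w_1$ clipped to $[-1,1]$. It has mean zero by symmetry, variance at least $1/2$, and $\mathbb E_\mu\|\nabla f\|^2\le8e^{-2\beta/\sqrt p}$. The ratio of the last two bounds proves the claim. ∎

## Appendix D. Proof of Theorem 11

Put $g_i=\sqrt p\,u_i$, $\alpha=2\beta/p\le1/2$ and $v(w)=\sqrt\alpha\,\psi_w$. Define
$$r=\sqrt{2\beta}\,Y-\sum_ig_iv(w_i),\qquad r_i=r+g_iv(w_i),$$
$$A=\sup_{w\in\mathcal W}|\langle r,v(w)\rangle|,\qquad A_i=\sup_{w\in\mathcal W}|\langle r_i,v(w)\rangle|.$$
The vector $r_i$ does not depend on $\theta_i$, and $|A-A_i|\le|g_i|/2$.

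The density of $\mu$ with respect to the prior is $e^{-\|r\|^2/2}/Z$. Under the prior, $\mathbb E\|r\|^2\le4\beta$, so $Z\ge e^{-2\beta}$ by Jensen's inequality.

**Step 1.** We show that $\mu(A\ge B+2)\le\varepsilon/3$.

First let $H=2\beta^2/p$. Since $\mathbb E_\mu e^{\|r\|^2/2}\le e^{2\beta}$, with probability at least $1-\varepsilon/3$ we have $\|r\|^2\le4\beta+2\log(3/\varepsilon)$. On this event,
$$A^2\le\alpha\|r\|^2\le4H+\log(3/\varepsilon)\le B^2 .$$

Now consider the regular setting, with $H=n\log(8\Lambda\sqrt p)$. We have
$$\mathbb E_\mu e^{\|r\|^2/2+\|g\|^2/4}\le2^{p/2}e^{2\beta}\le e^p .$$
So the event $\mathcal E=\{\|r\|^2/2+\|g\|^2/4\le2p\}$ has probability at least $1-e^{-p}$. On $\mathcal E\cap\{A\ge B+2\}$, at least $p/2$ indices $i$ satisfy
$$|g_i|\le4,\qquad A_i\ge B,\qquad\|r_i\|\le5\sqrt p.\tag{12}$$

Fix all neurons except the $i$-th, and suppose that the last two conditions of (12) hold. Put $h(w)=\langle r_i,v(w)\rangle$. With respect to its prior, the pair $(g_i,w_i)$ has conditional density
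$$Z_i^{-1}\exp\big(g_ih(w_i)-\tfrac12g_i^2\|v(w_i)\|^2\big).$$
The function $h$ is $4\Lambda\sqrt p$-Lipschitz in the $\ell^\infty$ norm. Hence $|h|\ge A_i-1$ on a set of prior mass at least $e^{-H}$. Integrating first in $g_i$, we find
$$Z_i=\mathbb E_w\bigg[\frac1{\sqrt{1+\|v(w)\|^2}}\exp\frac{h(w)^2}{2(1+\|v(w)\|^2)}\bigg]\ge\sqrt{2/3}\;e^{-H+(A_i-1)^2/3}.$$
Since $A_i\ge B\ge60$, the conditional probability that $|g_i|\le4$ is at most
$$e^{4A_i}/Z_i\le e^{H-A_i^2/4}\le e^{H-B^2/4}.$$
Markov's inequality for the number of indices satisfying (12) now gives
$$\mu(A\ge B+2)\le e^{-p}+2e^{H-B^2/4}\le\varepsilon/3 .$$

**Step 2.** Given all other parameters, $g_i$ is Gaussian with variance at most $1$. Its mean $\bar g_i$ satisfies $|\bar g_i|\le A_i\le A+|g_i|/2$. If $A<B+2$ and $|g_i|>5B$, then
$$|g_i-\bar g_i|\ge|g_i|/2-A>B .$$
The probability that this occurs for some $i$ is at most $2pe^{-B^2/2}\le\varepsilon/6$. With Step 1, it follows that
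$$\tilde\mu=\mu(\,\cdot\mid\max_i|g_i|\le5B)$$
is within $\varepsilon/2$ of $\mu$ in total variation.

**Step 3.** The measure $\tilde\mu$ has the form (2), with a truncated prior of neuron size at most $a=5B/\sqrt p$. The restricted chain is its Gibbs sampler. The width assumption gives
$$\beta a^2\log(2p)\le25\cdot2^{-15}<2^{-10},\qquad\Omega\le1+\beta(pa+1)^2\le p^2 .$$
By Corollary 5 and Lemma 2, the chain is within $\varepsilon/2$ of $\tilde\mu$ after $5p\log(4p^3/\varepsilon)$ steps. ∎

## Appendix E. Proofs of additional lemmas

The next lemma is the perturbation argument of Holley and Stroock (1987).

**Lemma 17.** *If $\tilde\mu$ tensorizes with constant $C$ and $\operatorname{osc}\log(d\mu/d\tilde\mu)\le\omega$, then $\mu$ tensorizes with constant $Ce^\omega$.*

*Proof.* Let $J(f,c)=f\log(f/c)-f+c$, which is non-negative. Then $\mathrm{Ent}_\mu f$ is the infimum of $\int J(f,c)\,d\mu$ over positive constants $c$. Likewise, $\mathbb E_\mu\mathrm{Ent}_if$ is the infimum over positive functions $c$ that do not depend on $\theta_i$. Bound $d\mu/d\tilde\mu$ from above in the first formula and from below in the second. ∎

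*Proof of Lemma 2.* For part 1, apply tensorization to $1+tg$ with $g$ bounded, and let $t\to0$. This gives $\mathrm{Var}_\mu g\le2\sum_i\mathbb E_\mu\mathrm{Var}_ig$. The stationary probability of a step from $A$ to $A^c$ is therefore
$$\frac1p\sum_i\mathbb E_\mu\mathrm{Var}_i\mathbf 1_A\ge\frac{\mu(A)\mu(A^c)}{2p},$$
which proves part 1. Part 3 follows by applying the conditional log-Sobolev inequality to each term in Definition 1.

For part 2, note that one step maps a density $f$ to $\frac1p\sum_i\mathbb E_if$. By convexity of the entropy and the chain rule,
$$\mathrm{Ent}_\mu\Big(\frac1p\sum_i\mathbb E_if\Big)\le\mathrm{Ent}_\mu f-\frac1p\sum_i\mathbb E_\mu\mathrm{Ent}_if\le\Big(1-\frac1{2p}\Big)\mathrm{Ent}_\mu f.\tag{13}$$

After $\lceil p\log(2p/\varepsilon)\rceil$ steps, every neuron has been updated with probability at least $1-\varepsilon/2$. Condition on a sequence of indices for which this holds. Given the past, the last update of each neuron has density at most $e^\Omega$ with respect to $\nu$. The current state therefore has density at most $e^{p\Omega}$ with respect to $\nu^{\otimes p}$, and at most $e^{2p\Omega}$ with respect to $\mu$.

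By (13), a further $\lceil2p\log(4p\Omega/\varepsilon^2)\rceil$ steps reduce the relative entropy to at most $\varepsilon^2/2$. Pinsker's inequality then bounds the conditional total variation distance by $\varepsilon/2$. The two stages together take at most $5p\log(2p\Omega/\varepsilon)$ steps. ∎
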